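# A Lower Bound and a Phase Transition for Stepwise Goodness-of-Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise Goodness-of-Fit (StGoF), due to Jin, Ke, Luo and Wang, estimates the number $K$ of communities in a degree-corrected block model. Its authors prove consistency when $\mathrm{SNR}=|\lambda_K|/\sqrt{\lambda_1}$, discounted for degree heterogeneity, exceeds a multiple of $\sqrt{\log n}$. They state informally that $\mathrm{SNR}\to\infty$ is enough. We show that it is not, whatever the cutoff. With three communities and nearly equal degrees, StGoF can fail at $\mathrm{SNR}^2=(4/3-\delta)\log n$.

We then find what StGoF does need. Let
$$t_n^2=\frac{\theta_{\min}\lambda_K^2}{\|\theta\|_3^3},\qquad L_n=\max\Big\{\log\frac{\theta_{\min}\lambda_2^2}{\theta_{\max}\lambda_1},\ \frac12\log\frac{\lambda_2^2}{\lambda_1}\Big\}.$$
Suppose that $K$ is fixed, the original regularity conditions hold, and the expected degrees lie between the orders $\log^2n$ and $\lambda_1$. Then StGoF with a slowly growing cutoff is consistent if $t_n\to\infty$ and $t_n^2\ge C_0L_n$. For asymptotically equal communities with vanishing contrast, any $C_0>4/K$ works. For every $K\ge2$ and a wide range of parameters, we construct such models on which StGoF fails when $t_n^2\le(4/K-\delta)L_n$. The proofs use neither exact recovery nor the non-splitting property.

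## 1 Introduction

Let $A$ be the adjacency matrix of a network whose $n$ nodes form communities $\mathcal N_1,\dots,\mathcal N_K$. In the degree-corrected block model (DCBM), the edges are independent, there are no loops, and
$$\mathbb P(A_{ij}=1)=\Omega_{ij}=\theta_i\theta_jP_{k\ell},\qquad i\in\mathcal N_k,\ j\in\mathcal N_\ell,\ i\ne j.$$
Here $\theta_i>0$, and $P$ is symmetric, nonnegative and nonsingular with unit diagonal. The same formula defines the diagonal of $\Omega$. Let $\lambda_1,\dots,\lambda_K$ be the nonzero eigenvalues of $\Omega$ in decreasing order of magnitude, and put
$$\mathrm{SNR}=|\lambda_K|/\sqrt{\lambda_1},\qquad h_n=\theta_{\max}/\theta_{\min}.$$

Jin, Ke, Luo and Wang [1] introduced StGoF to estimate $K$. For $m=1,2,\dots$, it forms $m$ clusters by SCORE [2], refits the model, and stops when a statistic $\psi_n^{(m)}$ is small. They showed that $K$ cannot be estimated uniformly when $\mathrm{SNR}\to0$. In the range of degrees considered here, their sufficient condition for StGoF reads
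$$\mathrm{SNR}^2\ge Ch_n^2\log n.\tag{1.1}$$
Their abstract and introduction describe StGoF as consistent whenever $\mathrm{SNR}\to\infty$, even at the rate $\log\log n$. We ask how far (1.1) can really be weakened.

The answer involves the strongest community signal as well as the weakest. Define
$$S_n=\frac{\lambda_2^2}{\lambda_1},\qquad t_n^2=\frac{\theta_{\min}\lambda_K^2}{\|\theta\|_3^3},\qquad L_n=\max\Big\{\log\frac{S_n}{h_n},\ \frac12\log S_n\Big\}.\tag{1.2}$$
Under the conditions of Section 3, $t_n^2\asymp\mathrm{SNR}^2/h_n$, and the worst-case requirement of StGoF has the order
$$\mathrm{SNR}^2\asymp h_n\log S_n .$$
When the communities are asymptotically equal and $P$ tends to the matrix of ones, the worst-case boundary is $t_n^2=(4/K)L_n$. The lower bound covers the parameter range described in Section 3.3.

**Example 1.** There is a model with three equal communities, $h_n\to1$, $S_n\sim n/\log^5n$ and $\mathrm{SNR}\sim\log\log n$ in which $\psi_n^{(3)}\ge n^c$ with probability tending to one. So StGoF rejects the true $K$. If $\lambda_2$ is lowered to $\lambda_3$, StGoF becomes consistent. Making a signal stronger can therefore break the method.

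**Example 2.** For $K=2$ and $h_n\sim n^b$ with $0<b<1/2$, there is a family of models on which StGoF fails at $\mathrm{SNR}^2=(1-\delta)h_n\log h_n$ and is consistent at $\mathrm{SNR}^2=(1+\delta)h_n\log h_n$. So failure can occur at a polynomially large SNR.

The mechanism is the following. SCORE gives all eigenvectors the same weight, so its error rate, roughly $e^{-Kt_n^2/4}$, is set by $\lambda_K$. The damage that one error does to the refitted model is set by $\lambda_2$. The two terms of $L_n$ correspond to two kinds of damage. A misplaced node is fitted badly itself, and it also biases the block parameters used for all other nodes.

### 1.1 Literature review and our contributions

To our knowledge, (1.1) is the best existing guarantee for StGoF; see also the survey [4]. Its proof uses exact recovery at $m=K$ and the non-splitting property (NSP) of SCORE at $m<K$. Liu and Li [5] extend the NSP to weighted networks with bounded $h_n$ and fixed $P$. Jin, Ke, Tang and Wang [6] develop cycle-count tests for a larger model family. Other estimators of $K$ avoid clustering altogether [9, 10, 11]. We know of no earlier lower bound for StGoF with $\mathrm{SNR}\to\infty$.

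Several of our tools have precedents.

- Jin, Ke and Luo [3] bound the Hamming error of SCORE, with node-wise exponents of the form used in Section 4 and unspecified constants. They also propose reweighting the eigenvectors when signals are weak.
- Sharp error exponents for spectral clustering in the stochastic block model are obtained in [13].
- Our row-wise analysis uses the leave-one-out idea of Abbe, Fan, Wang and Zhong [12].
- For other statistics, under-fitting bounds that ask little of the clustering appear in [7, 8].

Our main contribution is the lower bound, Theorem 3.3. Theorems 3.1 and 3.2 give the matching upper bound. Under our degree conditions, these results show that $h_n^2$ in (1.1) can be lowered to $h_n$, and that the resulting order $h_n\log n$ cannot be lowered uniformly. The formal theorems of [1] are not contradicted.

### 1.2 Content

Section 2 recalls StGoF, and Section 3 states the main results. Section 4 describes the errors of SCORE below exact recovery. Section 5 is a discussion. All proofs are in Appendices A–C.

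## 2 The StGoF algorithm

Let $d=(d_1,\dots,d_n)'$ be the degree vector, $\Delta=\mathrm{diag}(d)$ and $V=\sum_id_i$. Given a partition of the nodes, let $A_{[ab]}$ be the sum of $A_{ij}$ over $i$ in part $a$ and $j$ in part $b$, and let $V_a=\sum_bA_{[ab]}$. For such $i$ and $j$, the refitted matrix is
$$\widehat\Omega_{ij}=\frac{d_id_j}{V}(1+\widehat J_{ab}),\qquad 1+\widehat J_{ab}=\frac{VA_{[ab]}}{V_aV_b}.\tag{2.1}$$
For a symmetric matrix $X$, let $Q(X)=\sum X_{i_1i_2}X_{i_2i_3}X_{i_3i_4}X_{i_4i_1}$, where the sum is over distinct indices. The statistic of the partition is
$$\psi=\frac{Q(A-\widehat\Omega)-B}{\sqrt{8Q(A)}},\qquad B=2\big\|\Delta^{-1/2}\widehat\Omega^2\Delta^{-1/2}\big\|_F^2.\tag{2.2}$$

This is the statistic of [1, Section 2]. To match the bias terms, note that in the notation used there,
$$(\widehat\Omega^2)_{ij}=\hat\theta_i\hat\theta_j\|\hat\theta\|^2(\widehat P\widehat H^2\widehat P)_{ab},\qquad (\widehat V^{-1}\hat g)_a=\frac{A_{[aa]}}{V_a}=\sum_{i\text{ in part }a}\frac{\hat\theta_i^2}{d_i}.$$

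Let $(\hat\lambda_k,\hat\xi_k)$ be the eigenpairs of $A$ in decreasing order of magnitude, with $\hat\xi_1$ the Perron vector. At step $m$, SCORE applies $k$-means with $m$ clusters to the points
$$\hat r_i=(\hat\xi_2(i),\dots,\hat\xi_m(i))'/\hat\xi_1(i).$$
As in [1], $k$-means is solved exactly. Let $\psi_n^{(m)}$ be the statistic (2.2) of this partition, with a single part when $m=1$. For a cutoff $z$, StGoF returns
$$\widehat K(z)=\min\{m:\psi_n^{(m)}<z\},\qquad\min\emptyset=\infty .$$
A fixed level $\alpha$ corresponds to a fixed $z$, and a level tending slowly to zero corresponds to a slowly growing $z$. We write $\psi_n^o$ for the statistic of the true partition.

## 3 The consistency and inconsistency of StGoF

Throughout, $K\ge2$ is fixed, $c$ and $C$ denote positive constants, and "w.h.p." means with probability tending to one. Let $\theta^{(k)}$ be $\theta$ with the entries outside $\mathcal N_k$ set to zero. Let $H$ be the diagonal matrix with $H_{kk}=\|\theta^{(k)}\|/\|\theta\|$.

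Our first condition collects the regularity conditions of [1], without their signal condition.

**(C1)** $\|P\|\le C$ and $\theta_{\max}\sqrt{\log n}\to0$. Every community carries at least a fraction $c$ of each of $n$, $\|\theta\|_1$ and $\|\theta\|^2$. The top eigenvalue $\mu_1$ of $HPH$ is at distance at least $c\mu_1$ from the others, and its unit eigenvector $\eta_1$ has all entries at least $c$.

The second condition is additional. It places the expected degrees between the orders $\log^2n$ and $\lambda_1$, and it allows $h_n$ to grow polynomially.

**(C2)** $\theta_{\min}\|\theta\|_1\ge\log^2n$ and $\theta_{\max}\|\theta\|_1\le C\|\theta\|^2$.

The third condition is needed only for the sharp constant.

**(C3)** $P\to\mathbf 1\mathbf 1'$, and $\sum_{i\in\mathcal N_k}\theta_i^q\big/\sum_i\theta_i^q\to1/K$ for all $k$ and $q=0,1,2,3$.

### 3.1 The null case of $m=K$

**Theorem 3.1.** *Assume (C1), (C2) and $t_n\to\infty$. There is a constant $C_0$ such that, if $t_n^2\ge C_0L_n$, then*
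$$\psi_n^{(K)}-\psi_n^o\to0\ \text{ in probability},\qquad\psi_n^o=O_P(1).$$
*If (C3) also holds, any constant $C_0>4/K$ may be used.*

In particular, $\psi_n^{(K)}$ is asymptotically $N(0,1)$ whenever $\psi_n^o$ is. The normal limit of $\psi_n^o$ is the subject of [1, Appendix A], and we do not use it.

### 3.2 The under-fitting case of $m<K$

**Theorem 3.2.** *Assume (C1), (C2) and $t_n\to\infty$. Then w.h.p. every partition into fewer than $K$ parts has $\psi\ge c\,\mathrm{SNR}^4$.*

The bound is simultaneous over all partitions, so the NSP is not needed. The two theorems give the following corollary at once.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, including $t_n^2\ge C_0L_n$, we have $\mathbb P(\widehat K(z_n)=K)\to1$ whenever $z_n\to\infty$ and $z_n=o(\mathrm{SNR}^4)$.*

Since $S_n\le Cn$, the condition $\mathrm{SNR}^2\ge Ch_n\log n$ always suffices under (C1) and (C2). If $h_n$ is bounded and $|\lambda_2|\asymp|\lambda_K|$, then $t_n^2\asymp S_n$, and $\mathrm{SNR}\to\infty$ does suffice.

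### 3.3 Lower bound and phase transition

Under (C1) and (C2), every model has $S_n\ge ch_nt_n^2$, and $S_n\asymp h_nt_n^2$ when $K=2$. Call a triple of sequences $(h_n,S_n,t_n)$ *admissible* if $t_n\to\infty$, $h_n\ge1$, $h_nS_n\le n/\log^5n$, and

- $S_n=h_nt_n^2$, when $K=2$;
- $h_n\le S_n^\beta$ for some constant $\beta\in(0,1)$, when $K\ge3$.

Given such a triple, we construct a model for $n$ divisible by $K$. Fix small constants $c_0,\eta>0$. Each community has $n/K$ nodes. Of these, $\lceil c_0n/(Kh_n)\rceil$ are *heavy*, with weight $\vartheta_i=1/\log n$. The others are *light*, with weight $\vartheta_i=1/(h_n\log n)$.

For $K\ge3$, fix a unit vector $f\perp\mathbf 1$ in $\mathbb R^K$ with $f_1>f_2\ge\dots\ge f_K$ and $f_1-f_2=\eta$. For $K=2$, put $f=0$. Let $\Pi=I-\mathbf 1\mathbf 1'/K-ff'$, and set
$$\Omega_{ij}=\vartheta_i\vartheta_j(1+J_{k\ell}),\qquad J=K(\rho ff'+\rho_0\Pi),\tag{3.1}$$
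where
$$\rho=\frac{\sqrt{S_n}}{\|\vartheta\|},\qquad\rho_0=\frac{t_n}{\|\vartheta\|^2}\sqrt{\frac{\|\vartheta\|_3^3}{\vartheta_{\min}}}.$$
This is a DCBM with $\theta_i=\vartheta_i\sqrt{1+J_{kk}}$ for $i\in\mathcal N_k$. When $K\ge3$, $f$ is a strong direction and the range of $\Pi$ consists of weak directions. The difference between communities 1 and 2 lies mostly in the weak directions, so SCORE confuses them at nearly its worst rate. It also has a fixed component along $f$, so each confusion is expensive.

**Theorem 3.3.** *Fix $K\ge2$ and $0<\delta<4/K$. Let $(h_n,S_n,t_n)$ be admissible, with $t_n^2\le(4/K-\delta)L_n$. If $c_0$ and $\eta$ are small enough, then the model (3.1) satisfies (C1)–(C3) and has the prescribed $(h_n,S_n,t_n)$ up to factors $1+o(1)$. Moreover, for some $c>0$,*
$$\mathbb P\big(\psi_n^{(K)}\ge S_n^c\big)\to1 .$$
*Hence $\mathbb P(\widehat K(z_n)=K)\to0$ for all cutoffs $z_n\le S_n^c$, and $\mathbb P(\widehat K(z)>K)\to1$ for every fixed $z$.*

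For instance, take $K=3$, $S_n=\sqrt n$ and $h_n=n^b$ with $0\le b<1/2$. Then StGoF fails at $\mathrm{SNR}^2\asymp h_n\log n$. Raising the cutoff does not repair the method.

**Corollary 3.2.** *Fix $\delta>0$, and let $a_n\to\infty$ with $a_n^2\le(4/3-\delta)\log n$. Along multiples of 6, there are two sequences of models, with $K=2$ and $K=3$, that satisfy (C1)–(C3), $h_n\to1$ and $\mathrm{SNR}\sim a_n$, and have the following property. For every deterministic sequence $z_n$, the larger of the two error probabilities of $\widehat K(z_n)$ tends to one.*

For admissible parameters in the class (C1)–(C3), we thus have a phase transition.

- *Consistency.* If $t_n^2\ge(4/K+\delta)L_n$, StGoF with a slowly growing cutoff succeeds on every model.
- *Inconsistency.* If $t_n^2\le(4/K-\delta)L_n$, it fails w.h.p. on some model.

## 4 The clustering errors of SCORE

In this section $m=K$. Write
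$$D=\|\theta\|^2,\qquad D_{\min}=\theta_{\min}\|\theta\|_1,\qquad W=A-\mathbb EA,\qquad E=A-\Omega=W-\mathrm{diag}(\Omega).$$
From now on we drop the subscript $n$ from $h,S,t,L$.

### 4.1 A row-wise expansion

Let $U$ be the $n\times K$ matrix with orthonormal columns $\theta^{(k)}/\|\theta^{(k)}\|$, and let $w_i$ be column $i$ of $W$. The noise at node $i$ and its scale are
$$\zeta_i=\frac{\sqrt D}{\theta_i|\lambda_K|}U'w_i,\qquad\sigma_i^2=\frac{\|\theta\|_3^3}{\theta_i\lambda_K^2}=\frac{\theta_{\min}}{\theta_it^2}.$$
Define $\nu_k\in\mathbb R^K$ by $U\nu_k=\Omega\hat\xi_k/\hat\lambda_k$, and put $v_\ell=(\nu_2(\ell),\dots,\nu_K(\ell))'/\nu_1(\ell)$. Let $\Lambda$ be the matrix with rows $(|\lambda_K|/\hat\lambda_k)\nu_k'$ for $2\le k\le K$.

**Lemma 4.1.** *Assume (C1), (C2) and $t\to\infty$. There are an event $G$ with $\mathbb P(G)\to1$ and random variables $R_i\ge0$ with the following properties. On $G$, the matrix $[\nu_1,\dots,\nu_K]$ is orthogonal up to $o(1)$, $\nu_1=\eta_1+o(1)$, and uniformly in $\ell$ and $i\in\mathcal N_\ell$,*
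$$\hat r_i=v_\ell+\frac{H_{\ell\ell}}{\nu_1(\ell)}\Lambda\zeta_i+O(R_i)+o(1+\|\zeta_i\|).\tag{4.1}$$
*Also $\max_i\mathbb E[R_i^2;G]\to0$. For any fixed $b,\eta>0$, all large $n$ and all $i$,*
$$\mathbb P(G,\ R_i>\eta)\le e^{-b/\sigma_i^2}.$$

The remainder has a lighter tail than the main term even when $t^2\ll\log n$. This is what allows sharp constants below exact recovery.

### 4.2 Weighted error rates

Let $\widehat{\mathcal N}_1,\dots,\widehat{\mathcal N}_K$ be the SCORE clusters, and let $\mathcal M=\bigcup_k(\mathcal N_k\setminus\widehat{\mathcal N}_k)$. With $\mathbf 1_k$ the indicator of $\mathcal N_k$, define
$$Z_i=\frac{\sum_k|(E\mathbf 1_k)_i|}{\sqrt{\theta_i\|\theta\|_1}},\qquad\varepsilon_q=\frac{\sum_{i\in\mathcal M}\theta_i^q}{\sum_i\theta_i^q},\qquad\varepsilon_Z=\frac{\sum_{i\in\mathcal M}\theta_iZ_i}{\|\theta\|_1}.$$

**Lemma 4.2.** *Assume (C1), (C2) and $t\to\infty$. After relabeling the clusters, the $k$-means centers are $v_k+o_P(1)$. For some constant $\kappa>0$,*
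$$\varepsilon_0+\varepsilon_1+\varepsilon_Z=O_P(e^{-\kappa t^2}),\qquad\varepsilon_2=O_P(e^{-\kappa t^2}/h).$$
*Under (C3), any $\kappa<K/4$ may be used.*

The lemma applies to the models of Theorem 3.3. StGoF therefore fails on them although the fraction of misclassified nodes tends to zero.

## 5 Discussions

The obstruction belongs to the algorithm. Under (C1) and (C2), counting the eigenvalues of $A$ larger in magnitude than $z_n\sqrt{\max_id_i}$ recovers $K$ whenever $z_n\to\infty$ and $z_n=o(\mathrm{SNR})$. This follows from (A.2) below and Weyl's inequality. Within StGoF, Theorem 3.2 shows that the clustering rule can be changed freely for $m<K$. An improved rule therefore has to be designed only for $m=K$.

Several questions remain open. The constant $4/K$ is a worst-case constant, and individual models may need less. We do not treat expected degrees below $\log^2n$, or hubs whose degrees far exceed $\lambda_1$. We also do not treat the bootstrap version of StGoF in [1, Section 6].

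## A Proofs of the properties of the statistic

### A.1 Preliminaries

The Cauchy–Schwarz inequality gives $D^2\le\|\theta\|_1\|\theta\|_3^3$. Hence (C1) and (C2) imply
$$\lambda_1\asymp D,\qquad\|\theta\|_3^3\asymp\theta_{\max}D,\qquad D_{\min}\asymp\frac Dh,\qquad t^2\asymp\frac{\lambda_K^2}{Dh},\qquad\sigma_i^2\asymp\frac{\theta_{\max}D}{\theta_i\lambda_K^2}.\tag{A.1}$$
Also $\log^2n\le D_{\min}\le D\le\|\theta\|_1$ for large $n$. Put $d^*=\Omega\mathbf 1$ and $V^*=\sum_id_i^*$. Then $d_i^*\asymp\theta_i\|\theta\|_1$.

We use the following bound of Bandeira and van Handel [14, Corollary 3.12 and Remark 3.13]. Suppose that a symmetric $n\times n$ matrix has independent centered entries bounded by $b$, and that the variances in each row sum to at most $v$. Then w.h.p. its norm is at most $C(\sqrt v+b\sqrt{\log n})$.

Let $\Theta=\mathrm{diag}(\theta)$. Apply the bound to $W$, and to $\Theta^{-1/2}W\Theta^{-1/2}$ with $v=Cn\le C\|\theta\|_1/\theta_{\min}$ and $b=1/\theta_{\min}$. Together with Chernoff's bound, this gives w.h.p.
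$$\|E\|\le C\sqrt D,\qquad\|\Theta^{-1/2}E\Theta^{-1/2}\|\le\frac{C\|\theta\|_1}{\sqrt{D_{\min}}},\qquad\max_i\Big|\frac{d_i}{d_i^*}-1\Big|=o(1).\tag{A.2}$$
We work on this event.

Distinct four-cycles are uncorrelated, so $\mathbb EQ(W)^2\le8\,\mathrm{tr}\,\Omega^4$. This and two direct variance bounds give
$$Q(W)=O_P(D^2),\qquad\|d-d^*\|=O_P(\|\theta\|_1),\qquad\mathbf 1_k'E\mathbf 1_\ell=O_P(\|\theta\|_1).\tag{A.3}$$
Write $x_F$ for a vector $x$ with the entries outside $F$ set to zero. We have $\|d^*\|\asymp\sqrt D\|\theta\|_1$ and $V^*\asymp\|\theta\|_1^2$. So (A.3) gives, uniformly over node sets $F_1,F_2$,
$$\big\|d_{F_1}d_{F_2}'/V-d^*_{F_1}(d^*_{F_2})'/V^*\big\|=O_P(\sqrt D).\tag{A.4}$$

The next lemma is deterministic, so it applies to partitions that depend on the data.

**Lemma A.1.** *Let $X$ be symmetric with zero diagonal. Let $T$ be symmetric with rank at most $2K$, and put $\tau=\|T\|$. Let $R$ be $\|X\|$ plus the largest Euclidean norm of a row of $T$. Then*
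$$|Q(X+T)-Q(X)-\mathrm{tr}\,T^4|\le C(R\tau^3+R^3\tau).$$

*Proof.* Put $T_0=T-\mathrm{diag}(T)$ and $M=X+T_0$, so that $Q(X+T)=Q(M)$. Removing the closed walks with $i_1=i_3$ or $i_2=i_4$ gives the standard identity
$$Q(M)=\mathrm{tr}\,M^4-2\sum_i(M^2)_{ii}^2+\sum_{i,j}M_{ij}^4 .$$
The same identity holds for $X$, and we compare the three terms. The matrices $T$, $\mathrm{diag}(T)$ and $T_0$ have nuclear norm $\|\cdot\|_*$ at most $C\tau$, and $\|\mathrm{diag}(T)\|\le R$.

For the first term, a product of $j\in\{1,2,3\}$ factors $T_0$ and $4-j$ factors $X$ has trace $O(\tau^jR^{4-j})$. Likewise $\mathrm{tr}\,T_0^4-\mathrm{tr}\,T^4=O(R\tau^3)$.

For the second term, $(M^2)_{ii}$ and $(X^2)_{ii}$ are at most $R^2$. The change is therefore at most $CR^2\|M^2-X^2\|_*\le CR^2(R\tau+\tau^2)$.

For the third term, $|M_{ij}^4-X_{ij}^4|\le C(|X_{ij}|^3|T_{ij}|+T_{ij}^4)$, and $\sum T_{ij}^4\le CR^2\tau^2$. The symmetric matrix with entries $|X_{ij}|^3\mathrm{sign}(T_{ij})$ has absolute row sums at most $R^3$, hence norm at most $R^3$. Thus $\sum|X_{ij}|^3|T_{ij}|\le R^3\|T\|_*$.

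The claim follows from $2R^2\tau^2\le R\tau^3+R^3\tau$. ∎

Taking $X=W$ and $T=\Omega$ gives $Q(A)=(1+o_P(1))\,\mathrm{tr}\,\Omega^4$.

For any partition, $\widehat\Omega$ is nonnegative with row sums $d_i$. So $N=\Delta^{-1/2}\widehat\Omega\Delta^{-1/2}$ has norm at most one, and $B=2\|N\Delta N\|_F^2$. Consequently, w.h.p., for all partitions into at most $K$ parts,
$$Q(A)\asymp D^4,\qquad0\le B\le CD^2.\tag{A.5}$$

### A.2 The refitted block parameters

Define $J$ by formula (2.1) for $\widehat J$, using $\Omega$ and the true partition. Then
$$\Omega_{ij}=d_i^*d_j^*(1+J_{k\ell})/V^*,\qquad i\in\mathcal N_k,\ j\in\mathcal N_\ell .$$
In model (3.1), $d_i^*=\vartheta_i\|\vartheta\|_1$, so this is the matrix $J$ defined there.

Let $\Psi_{ka}$ be the fraction of $\sum_{i\in\widehat{\mathcal N}_a}d_i^*$ that comes from $\mathcal N_k$. Below, $\widehat J$, $\widehat\Omega$, $N$ and $B$ refer to the SCORE partition at $m=K$ unless stated otherwise. A superscript $o$ refers to the true partition.

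**Lemma A.2.** *Assume (C1), (C2) and $t\to\infty$. Then $\|J\|\le C|\lambda_2|/D$ and $\widehat J^o=J+O_P(1/\|\theta\|_1)$. Moreover, w.h.p., $\|\Psi-I\|\le C\varepsilon_1$ and*
$$\|\widehat J-\Psi'J\Psi\|\le\frac{C_1\varepsilon_Z+C\varepsilon_1}{\sqrt{D_{\min}}}+O_P(1/\|\theta\|_1).\tag{A.6}$$
*When $K=2$ and (C3) holds, $C_1$ is an absolute constant.*

*Proof.* With $g_k=\|\theta^{(k)}\|_1/\|\theta\|_1$, we have
$$J_{k\ell}=\frac{\sum_{a,b}g_ag_b(P_{k\ell}P_{ba}-P_{ka}P_{b\ell})}{(Pg)_k(Pg)_\ell}.$$
The denominator is bounded below. Each $2\times2$ minor of $P$ is at most the product of its two largest singular values in magnitude. That product is $O(|\lambda_2|/D)$, because $HPH$ has eigenvalues $\lambda_k/D$. This bounds $J$. The bound on $\Psi$ follows from (C1) and $\varepsilon_1=o_P(1)$.

Write the indicator of $\widehat{\mathcal N}_a$ as $\mathbf 1_a+z_a$, where $z_a$ has entries in $\{0,\pm1\}$ and is supported on $\mathcal M$. The definition of $Z_i$ and (A.2) give
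$$|z_a'E\mathbf 1_b|\le\frac{\varepsilon_Z\|\theta\|_1^2}{\sqrt{D_{\min}}},\qquad|z_a'Ez_b|\le\frac{C\varepsilon_1\|\theta\|_1^2}{\sqrt{D_{\min}}}.$$
By (A.3), the block sums of $A$ and $\Omega$ over the SCORE partition therefore satisfy
$$\frac{|A_{[ab]}-\Omega_{[ab]}|}{\|\theta\|_1^2}\le\frac{2\varepsilon_Z+C\varepsilon_1}{\sqrt{D_{\min}}}+O_P(1/\|\theta\|_1)=o_P(1).$$

The map in (2.1) from block sums to $\widehat J$ is scale invariant, and it sends $(\Omega_{[ab]})$ to $\Psi'J\Psi$. It is Lipschitz near $(\Omega_{[ab]}/\|\theta\|_1^2)$, whose entries are bounded and whose row sums are bounded below. This proves (A.6). When $K=2$ and (C3) holds, these entries tend to $1/4$, so the Lipschitz constant is absolute. Taking $z_a=0$ gives the claim about $\widehat J^o$. ∎

### A.3 Proof of Theorem 3.1

Lemma A.2 and (A.4) give $\|\Omega-\widehat\Omega^o\|=O_P(\sqrt D)$. By Lemma A.1 and (A.3), $Q(A-\widehat\Omega^o)=O_P(D^2)$. So $\psi_n^o=O_P(1)$ by (A.5).

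Choose $\kappa$ in Lemma 4.2 and $C_0$ with $\kappa C_0>1$. Under (C3) this is possible for every $C_0>4/K$. Since $S\ge cht^2$, we have $L\to\infty$. Since $\sqrt S\le e^L$ and $S/h\le e^L$, Lemma 4.2 yields
$$\sqrt S\,\big(\varepsilon_1+\varepsilon_Z+\sqrt{\varepsilon_2}\big)=o_P(1).\tag{A.7}$$
By (A.1), $D_{\min}^{-1/2}\asymp|\lambda_K|/(tD)$. Lemma A.2 then gives
$$\|\widehat J-\widehat J^o\|\le C(|\lambda_2|/D)(\varepsilon_1+\varepsilon_Z)+O_P(1/\|\theta\|_1).$$

The term $dd'/V$ is common to the two refitted matrices, so
$$\widehat\Omega-\widehat\Omega^o=\frac1V\sum_{a,b}\Big(\widehat J_{ab}\,d_{\widehat{\mathcal N}_a}d_{\widehat{\mathcal N}_b}'-\widehat J^o_{ab}\,d_{\mathcal N_a}d_{\mathcal N_b}'\Big).$$
We have $\|d_{\widehat{\mathcal N}_a}-d_{\mathcal N_a}\|\le C\sqrt{\varepsilon_2}\|d\|$ and $\|d\|^2/V\asymp D$. By (A.7),
$$\|\widehat\Omega-\widehat\Omega^o\|\le C|\lambda_2|\big(\varepsilon_1+\varepsilon_Z+\sqrt{\varepsilon_2}\big)+O_P(1)=o_P(\sqrt D).$$
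Apply Lemma A.1 with $X$ the off-diagonal part of $A-\widehat\Omega^o$ and $T=\widehat\Omega^o-\widehat\Omega$. Here $R=O_P(\sqrt D)$, so
$$Q(A-\widehat\Omega)-Q(A-\widehat\Omega^o)=o_P(D^2).$$

It remains to compare the bias terms. Let $s$ have entries $\sqrt{d_i/V}$, so that $\|s\|=1$ and
$$N=\sum_{a,b}(1+\widehat J_{ab})\,s_{\widehat{\mathcal N}_a}s_{\widehat{\mathcal N}_b}' .$$
Then $\|N-N^o\|\le C(\|\widehat J-\widehat J^o\|+\sqrt{\varepsilon_1})=o_P(1)$. Both matrices have rank at most $K$, and $\|\Delta\|\le CD$, so $B-B^o=o_P(D^2)$. The theorem now follows from (A.5). ∎

### A.4 Proof of Theorem 3.2

Take any partition into fewer than $K$ parts, with refitted matrix $\widehat\Omega$. Let $x_a$ be the sum of $\theta_i$ over part $a$, and put $\Gamma=\|\theta\|_1/\sqrt{D_{\min}}$. By (A.2),
$$A_{[ab]}\le Cx_ax_b+C\Gamma\sqrt{x_ax_b},\qquad V_a\asymp x_a\|\theta\|_1 .$$
Thus $\widehat\Omega_{ij}\le C\theta_i\theta_j(1+\Gamma/\sqrt{x_ax_b})$. The sum of $\theta_j^2/x_b$ over part $b$ is at most $\theta_{\max}$. Therefore, for every $i$,
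$$\sum_j\widehat\Omega_{ij}^2\le CD+C\Gamma^2\theta_{\max}^2\le CDh\le C\lambda_K^2/t^2 .$$

Apply Lemma A.1 with $X=W$ and $T=\Omega-\widehat\Omega$. The last display gives $R\le C|\lambda_K|/t$. Since $\widehat\Omega$ has rank less than $K$, we have $\tau\ge|\lambda_K|$. Hence, simultaneously for all these partitions,
$$Q(A-\widehat\Omega)\ge(1-C/t)\lambda_K^4-|Q(W)| .$$
Since $\lambda_K^4\asymp\mathrm{SNR}^4D^2$ and $\mathrm{SNR}\to\infty$, the claim follows from (A.3) and (A.5). ∎

## B Proofs of the properties of SCORE

### B.1 Proof of Lemma 4.1

Put $\gamma=\sqrt D/|\lambda_K|$ and $\omega_0=4/|\lambda_K|$. Then $\gamma\to0$, and $\omega_0\log n\le4\gamma$ because $D\ge\log^2n$.

*Step 1: leave-one-out identities.* Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. It is independent of $w_i$, and $\|E^{(i)}\|\le\|E\|$. For a column $u$ of $U$ and a complex number $\omega$ with $|\omega|\le\omega_0$, put
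$$x=(I-\omega E)^{-1}u,\qquad y^{(i)}=(I-\omega E^{(i)})^{-1}u-u .$$
When $\|E^{(i)}\|\le C\sqrt D$, we have $\|y^{(i)}\|\le C\gamma$. Solving $x=u+\omega Ex$ first off coordinate $i$ and then at coordinate $i$ gives
$$x_j=u_j+y^{(i)}_j+\omega x_i\big[(I-\omega E^{(i)})^{-1}w_i\big]_j\qquad(j\ne i),\tag{B.1}$$
$$(1+\chi_i)x_i=u_i+\omega w_i'u+\omega w_i'y^{(i)}.\tag{B.2}$$
Here $\chi_i=\omega\Omega_{ii}-\omega^2w_i'(I-\omega E^{(i)})^{-1}w_i$ does not depend on $u$. It is $O(\gamma)$, since $\|w_i\|\le\|E\|$.

*Step 2: a supremum bound.* We have $\|u\|_\infty\le C\theta_{\max}/\sqrt D$ and $\theta_iD/\theta_{\max}\ge c\log^2n$. Bernstein's inequality, applied conditionally on $E^{(i)}$, shows that w.h.p., for all $i$, $u$ and $\omega$,
$$|w_i'u|+|w_i'y^{(i)}|\le C\sqrt{\theta_i\theta_{\max}\log n}+C\|y^{(i)}\|_\infty\log n .\tag{B.3}$$
To cover all $\omega$, take a union bound over a grid of mesh $n^{-3}$. The interpolation error is absorbed, because $\|\partial y^{(i)}/\partial\omega\|\le C\sqrt n$, $\|w_i\|\le\sqrt n$ and $\theta_i\theta_{\max}\ge1/n$.

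Let $G$ be the event that (A.2) and (B.3) hold, and put $Y=\|x-u\|_\infty$. By (B.1),
$$\|y^{(i)}\|_\infty\le Y+C\gamma(\|u\|_\infty+Y).$$
Insert this in (B.2) and (B.3), and use $\gamma\|u\|_\infty\le C\omega_0\theta_{\max}$. We obtain $Y\le C\omega_0\theta_{\max}\sqrt{\log n}+C\gamma Y$. Hence, on $G$,
$$\|y^{(i)}\|_\infty\le C\omega_0\theta_{\max}\sqrt{\log n}\qquad\text{for all }u\text{ and }|\omega|\le\omega_0 .\tag{B.4}$$

*Step 3: the remainder.* Define
$$X_i(\omega,u)=\frac{\sqrt D}{\theta_i|\lambda_K|}\,w_i'y^{(i)},\qquad R_i=\max_u\max_{|\omega|\le\omega_0/2}|X_i(\omega,u)| .$$
Let $G_i\supset G$ be the event that $\|E^{(i)}\|\le C\sqrt D$ and (B.4) holds for this $i$. It depends only on $E^{(i)}$. We set $R_i=0$ off $G_i$.

Condition on $E^{(i)}$, on the event $G_i$. By (A.1), $X_i(\omega,u)$ is a sum of independent centered terms with total variance at most $C\gamma^2\sigma_i^2$. Each term is bounded by $C\sigma_i^2\sqrt{(\log n)/D}=o(\sigma_i^2)$. Considering the four real variables $\pm\mathrm{Re}\,X_i\pm\mathrm{Im}\,X_i$, we get for every fixed $b$ and large $n$,
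$$\mathbb E\exp\big(b|X_i(\omega,u)|/\sigma_i^2\big)\le4\exp\big(Cb^2\gamma^2/\sigma_i^2\big).$$

The function $X_i(\cdot,u)$ is analytic. By Cauchy's formula, its maximum modulus on $|\omega|\le\omega_0/2$ is at most twice its average modulus on $|\omega|=\omega_0$. Jensen's and Markov's inequalities now give
$$\mathbb E[R_i^2;G]\le C\gamma^2\sigma_i^2,\qquad\mathbb P(G,R_i>\eta)\le4K\exp\Big(\frac{-b\eta/2+Cb^2\gamma^2}{\sigma_i^2}\Big).$$
Since $b$ is arbitrary and $\sigma_i\le1/t\to0$, the claims about $R_i$ follow.

*Step 4: the eigenvectors.* For $k\le K$, Weyl's inequality gives $|\hat\lambda_k|\ge(1-C\gamma)|\lambda_K|$. The eigenvalue equation gives
$$\hat\xi_k=(I-E/\hat\lambda_k)^{-1}U\nu_k,\qquad\|\hat\xi_k-U\nu_k\|\le C\gamma .$$
So the $\nu_k$ are orthonormal up to $o(1)$. Since $\Omega=D\,U(HPH)U'$, condition (C1) and the Davis–Kahan theorem give $\nu_1=\eta_1+o(1)$.

Use (B.2) with $\omega=1/\hat\lambda_k$. For $i\in\mathcal N_\ell$,
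$$\frac{\sqrt D}{\theta_i}\hat\xi_k(i)=(1+o(1))\Big[\frac{\nu_k(\ell)}{H_{\ell\ell}}+\frac{|\lambda_K|}{\hat\lambda_k}\big(\nu_k'\zeta_i+O(R_i)\big)\Big].$$
For $k=1$ we have $|\omega|\asymp1/D$. Then (B.3) and (B.4) bound the second term in the bracket by
$$C\sqrt{\frac{\log n}{D_{\min}}}+\frac{C\gamma\log^{3/2}n}{D_{\min}}=o(1).$$
Dividing the expansions for $k\ge2$ by the one for $k=1$ proves (4.1). ∎

### B.2 Proof of Lemma 4.2

Fix a unit vector $g\in\mathbb R^K$. The variable $g'\zeta_i$ is a sum of independent centered terms, each bounded by $C\sigma_i^2|\lambda_K|/D$. Its variance is
$$\frac{D}{\theta_i^2\lambda_K^2}\sum_{j\ne i}\Omega_{ij}(1-\Omega_{ij})(Ug)_j^2\le C\sigma_i^2 .$$
Under (C3), this variance is $(1+o(1))\sigma_i^2$ and $|\lambda_K|/D\to0$. Bernstein's inequality and a finite net of the sphere give, for $x$ in a bounded interval,
$$\mathbb P(\|\zeta_i\|>x)\le C\exp(-\kappa_0x^2/\sigma_i^2).\tag{B.5}$$
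Here $\kappa_0>0$, and under (C3) any $\kappa_0<1/2$ may be used.

The near orthogonality of $[\nu_1,\dots,\nu_K]$ gives, for $k\ne\ell$,
$$\|v_k-v_\ell\|^2=\nu_1(k)^{-2}+\nu_1(\ell)^{-2}+o(1).$$
This is at least $2+o(1)$, and it equals $2K+o(1)$ under (C3).

By Lemma 4.1, $\sum_\ell\sum_{i\in\mathcal N_\ell}\|\hat r_i-v_\ell\|^2=o_P(n)$. The optimal $k$-means cost is no larger. Each community has at least $cn$ nodes, so each $v_\ell$ is within $o_P(1)$ of a center. The $v_\ell$ are separated, so this matches them one-to-one with the centers.

Fix a small $\eta>0$. Let $G'$ be the part of $G$ on which every center is within $\eta$ of its $v_\ell$. An optimal solution assigns each point to a nearest center. Hence, on $G'$, node $i$ is classified correctly if $R_i\le\eta$ and $\|\zeta_i\|\le x_0$, for a constant $x_0>0$.

Under (C3), $H_{\ell\ell}/\nu_1(\ell)\to1$ and $\|\Lambda\|\le1+o(1)$. So any $x_0<\sqrt{K/2}$ works if $\eta$ is small enough. In both cases, for $\kappa$ as in the statement,
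$$\mathbb P(G',\ i\in\mathcal M)\le C\exp(-\kappa t^2\theta_i/\theta_{\min}).$$

Markov's inequality now bounds $\varepsilon_0$ and $\varepsilon_1$. By Bernstein's inequality, each moment of $Z_i$ is bounded uniformly in $i$. Hölder's inequality therefore bounds $\varepsilon_Z$, with an arbitrarily small loss in $\kappa$. Finally, $se^{-\kappa t^2s}$ is decreasing on $s\ge1$ for large $t$, so
$$\mathbb E[\varepsilon_2;G']\le Ce^{-\kappa t^2}\,\theta_{\min}\|\theta\|_1/D\le Ce^{-\kappa t^2}/h .\qquad∎$$

## C Proof of the lower bounds

### C.1 Proof of Theorem 3.3

*Step 0: the model.* The assumptions give $t^2\le2L\le2\log S$, so $S\to\infty$. Also $h\le S$. The weights satisfy
$$\|\vartheta\|_1\asymp\frac{n}{h\log n},\qquad\|\vartheta\|^2\asymp\frac{n}{h\log^2n}\ge S\log^3n,\qquad\vartheta_{\min}\|\vartheta\|_1\ge c\log^3n .$$
Thus $\rho\to0$ and $\rho_0/\rho\asymp t\sqrt{h/S}$. This ratio is bounded for $K=2$ and tends to zero for $K\ge3$. Hence $J\to0$ and $\theta_i=(1+o(1))\vartheta_i$, and (C1)–(C3) hold.

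We have
$$\Omega=\|\vartheta\|^2\,U(\mathbf 1\mathbf 1'/K+\rho ff'+\rho_0\Pi)U'.$$
For $K\ge3$, this gives $\lambda_2=\rho\|\vartheta\|^2$ and $\lambda_3=\dots=\lambda_K=\rho_0\|\vartheta\|^2$, so the parameters are as prescribed.

For $K=2$, we have $\log(S/h)=\log t^2$. So $t^2\le2L$ forces $L=\frac12\log S$ and $h\to\infty$. Then $\|\vartheta\|_3^3\sim\vartheta_{\max}\|\vartheta\|^2$, and
$$\frac{\lambda_2^2}{\lambda_1}\sim ht^2=S,\qquad t^2\sim\frac{c_0}{1+c_0}\,\rho_0^2D_{\min}.\tag{C.1}$$

Choose $\kappa_-<K/4<\kappa_+$ with $\kappa_+(4/K-\delta)<1$. If $K\ge3$, require also $\kappa_+-\kappa_-<(1-\beta)/8$. If $K=2$, require also $\kappa_+<1$. Put $\epsilon=e^{-\kappa_+t^2}$. Then, for some $c_1>0$,
$$\epsilon\ge e^{-(1-c_1)L}\ge1/S.\tag{C.2}$$

*Step 1: w.h.p., at least $n\epsilon$ light nodes of $\mathcal N_2$ lie in $\widehat{\mathcal N}_1$.*

Let $F=[\nu_2,\dots,\nu_K]$, which is an isometry up to $o(1)$, and let $e_k$ be the standard basis of $\mathbb R^K$. For $K\ge3$, the Davis–Kahan theorem gives $\nu_2=\pm f+o(1)$. In that case $|\lambda_K|/\hat\lambda_2\to0$, while $|\lambda_K|/\hat\lambda_k\to1$ for $k\ge3$. For $K=2$, $|\lambda_K|/\hat\lambda_2\to1$. In both cases,
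$$Fv_k=\sqrt K(e_k-\mathbf 1/K)+o(1),\qquad F\Lambda=\Pi+o(1).$$
The limiting centers have equal norms. So, by (4.1), a node $i\in\mathcal N_2$ with bounded $\zeta_i$ is assigned to the largest coordinate of $\sqrt Ke_2+\Pi\zeta_i$, provided that this coordinate leads the others by more than $CR_i+o_P(1)$.

Fix $x$ with $K/4<x^2/2<\kappa_+$, and put $g=(e_1-e_2)/\sqrt2$. Suppose that
$$g'\zeta_i\ge x,\qquad\|\zeta_i\|\le x+\eta,\qquad R_i\le\eta.\tag{C.3}$$
Then $\|\zeta_i-xg\|=O(\sqrt\eta)$. Since $|f'g|\le\eta$, it follows that
$$\sqrt Ke_2+\Pi\zeta_i=\big(x/\sqrt2,\ \sqrt K-x/\sqrt2,\ 0,\dots,0\big)'+O(\sqrt\eta).$$
We have $\sqrt2x>\sqrt K$. So for small $\eta$, w.h.p. every node of $\mathcal N_2$ that satisfies (C.3) is assigned to $\widehat{\mathcal N}_1$.

To count these nodes we use Kolmogorov's lower exponential bound [15, Theorem 5.2.2]. Let $Y$ be a sum of independent centered variables bounded by $b$, with variance $s^2$. If $x/s\to\infty$ and $xb/s^2\to0$, then
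$$\mathbb P(Y\ge x)\ge\exp\big(-(1+o(1))x^2/(2s^2)\big).$$
Light nodes have $\sigma_i\sim1/t$, and the hypotheses were checked at the start of Appendix B.2. So the indicators $I_i=1\{g'\zeta_i\ge x\}$, summed over the light nodes of $\mathcal N_2$, have total mean
$$\mu\ge n\exp\big(-(1+o(1))x^2t^2/2\big)\gg n\epsilon\ge n/S\to\infty .$$

The indicators $I_i$ and $I_j$ depend on only one common edge, $A_{ij}$. With $a_{ij}=\mathrm{Var}(\mathbb E[I_i\mid A_{ij}])$, this gives $\mathrm{Cov}(I_i,I_j)\le(a_{ij}+a_{ji})/2$. Bessel's inequality gives $\sum_ja_{ij}\le\mathrm{Var}(I_i)$. Hence $\mathrm{Var}(\sum I_i)\le2\mu$, and $\sum I_i\ge\mu/2$ w.h.p.

Take $\kappa_0$ in (B.5) with $\kappa_0(x+\eta)^2>x^2/2$. By (B.5) and Lemma 4.1, only $o_P(\mu)$ light nodes violate either of the last two conditions in (C.3). This completes Step 1.

For the remaining steps, put $T=\Omega-\widehat\Omega$, $\tau=\|T\|$ and $\mathcal C_a=\mathcal N_a\cap\widehat{\mathcal N}_a$. By Lemma 4.2, $\|\theta_{\mathcal C_a}\|^2\ge cD$ w.h.p.

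*Step 2: the misplaced nodes are fitted badly.* Let $\mathcal M_0=\mathcal N_2\cap\widehat{\mathcal N}_1$. By Step 1, $\|\theta_{\mathcal M_0}\|^2\ge c\epsilon D/h$.

The rows of $\widehat\Omega$ indexed by $\mathcal C_1\cup\mathcal M_0$ form a matrix of rank one. So $\tau$ is at least the second singular value of the same rows of $\Omega$. That value is at least
$$\min\{\|\theta_{\mathcal C_1}\|,\|\theta_{\mathcal M_0}\|\}\cdot|1-P_{12}|\cdot\min_k\|\theta^{(k)}\| .$$
Since $\eta$ is fixed and $J\to0$,
$$1-P_{12}=\tfrac12(J_{11}+J_{22}-2J_{12})+O(\|J\|^2)\ge c\lambda_2/D .$$
Thus w.h.p.
$$\tau\ge c\sqrt D\,\sqrt{S\epsilon/h}.\tag{C.4}$$

*Step 3: the block parameters are biased.* We claim that w.h.p., for some $a$,
$$|\widehat J_{aa}-J_{aa}|\ge c\epsilon\lambda_2/D-O_P(1/\|\theta\|_1).\tag{C.5}$$
The light nodes carry a constant fraction of $\|\theta\|_1$. So Step 1 gives $\Psi_{21}\ge c\epsilon$ and $\varepsilon_1\ge c\epsilon$.

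Suppose first that $K\ge3$. Let $p$ be the first column of $\Psi$, a probability vector with $\|p-e_1\|\le C\varepsilon_1$. As $f_1$ is the largest entry of $f$, w.h.p. $0<f'p\le f_1-\eta\Psi_{21}$. Hence
$$J_{11}-p'Jp\ge c\rho\epsilon-C\rho_0\varepsilon_1 .$$
Since $D_{\min}^{-1/2}\le C\rho_0$, (A.6) gives
$$|\widehat J_{11}-J_{11}|\ge c\rho\epsilon-C\rho_0(\varepsilon_1+\varepsilon_Z)-O_P(1/\|\theta\|_1).$$
By Lemma 4.2 and $t^2\le2\log S$,
$$\frac{\rho_0(\varepsilon_1+\varepsilon_Z)}{\rho\epsilon}=O_P\Big(t\,S^{-(1-\beta)/2}e^{(\kappa_+-\kappa_-)t^2}\Big)=o_P(1).$$
This proves (C.5) for $K\ge3$.

Now let $K=2$, and put $q_1=\Psi_{21}$ and $q_2=\Psi_{12}$. Then $J_{aa}=\rho_0$ and $(\Psi'J\Psi)_{aa}=\rho_0(1-2q_a)^2$. Also $q_1+q_2=(2+o_P(1))\varepsilon_1$. So w.h.p. some $a$ satisfies
$$J_{aa}-(\Psi'J\Psi)_{aa}\ge3\rho_0\varepsilon_1 .$$

We must check that the noise in (A.6) cannot cancel this bias. Each $(W\mathbf 1_k)_i$ has variance $(\frac12+o(1))\theta_i\|\theta\|_1$, and $t=o(\sqrt{D_{\min}})$. Bernstein's inequality gives $\mathbb P(Z_i>5t)\le4e^{-3t^2}$. By the Cauchy–Schwarz inequality,
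$$\mathbb E[Z_i;Z_i>5t]\le Ce^{-3t^2/2}=o(\epsilon).$$
Therefore $\varepsilon_Z\le6t\varepsilon_1$ w.h.p. By (C.1), the first term on the right of (A.6) is then at most $8C_1\sqrt{c_0}\,\rho_0\varepsilon_1$. As $C_1$ is absolute, we may fix $c_0$ with $8C_1\sqrt{c_0}\le1$. This proves (C.5) for $K=2$.

Now restrict $T$ to $\mathcal C_a\times\mathcal C_a$. Using (A.4), (C.5) and $\|d^*_{\mathcal C_a}\|^2/V^*\ge cD$, we obtain
$$\tau\ge cD|\widehat J_{aa}-J_{aa}|-O_P(\sqrt D)\ge\sqrt D\,\big(c\sqrt S\,\epsilon-O_P(1)\big).\tag{C.6}$$

*Step 4: the statistic diverges.* If $L=\log(S/h)$, then (C.2) gives $S\epsilon/h\ge e^{c_1L}$. If $L=\frac12\log S$, it gives $\sqrt S\epsilon\ge e^{c_1L}$. Since $e^L\ge\sqrt S$, (C.4) and (C.6) show that w.h.p.
$$\tau\ge c\sqrt D\,S^{c_1/4}.$$

By Lemma A.2, $\widehat J$ is bounded w.h.p., so $|T_{ij}|\le C\theta_i\theta_j$. Lemma A.1 therefore applies with $X=W$ and $R\le C\sqrt D$. With (A.3), it gives $Q(A-\widehat\Omega)\ge\tau^4/2$ w.h.p. By (A.5),
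$$\psi_n^{(K)}\ge c\tau^4/D^2\ge cS^{c_1}\quad\text{w.h.p.}$$
This is the main claim, after decreasing the exponent. For fixed $z$, Theorem 3.2 also excludes $\widehat K(z)<K$. ∎

### C.2 Proof of Corollary 3.2

For $K=3$, use Theorem 3.3 with $h=1$, $S=n/\log^5n$, $t=a_n$, and $\delta/2$ in place of $\delta$. Here $L\sim\log n$ and $\mathrm{SNR}\sim t$. So $\psi_n^{(3)}\ge n^c$ w.h.p.

For $K=2$, use (3.1) with $h=1$ and $t=a_n$. This model also satisfies (C1)–(C3) and has $\mathrm{SNR}\sim a_n$. At $m=1$ the refitted matrix is $dd'/V$, and (A.4) gives
$$\|\Omega-dd'/V\|\le\lambda_2+O_P(\sqrt D).$$
By Lemma A.1, (A.3) and (A.5), $\psi_n^{(1)}=O_P(a_n^4)=O_P(\log^2n)$.

If $z_n\ge\log^3n$, StGoF w.h.p. stops at $m=1$ in the two-community model. If $z_n<\log^3n$, it w.h.p. does not stop at $m=3$ in the three-community model. ∎

## References

1. J. Jin, Z. T. Ke, S. Luo and M. Wang. Optimal estimation of the number of communities. arXiv:2009.09177.
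2. J. Jin. Fast community detection by SCORE. *Ann. Statist.* 43 (2015).
3. J. Jin, Z. T. Ke and S. Luo. Improvements on SCORE, especially for weak signals. *Sankhya A* 84 (2022).
4. Z. T. Ke and J. Jin. The SCORE normalization, especially for highly heterogeneous network and text data. arXiv:2204.11097.
5. Y. Liu and X. Li. Selecting the number of communities for weighted degree-corrected stochastic block models. arXiv:2406.05340.
6. J. Jin, Z. T. Ke, J. Tang and J. Wang. Network goodness-of-fit for the block-model family. arXiv:2502.08609.
7. J. Lei. A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44 (2016).
8. L. Zhang and A. A. Amini. Adjusted chi-square test for degree-corrected block models. arXiv:2012.15047.
9. C. M. Le and E. Levina. Estimating the number of communities in networks by spectral methods. arXiv:1507.00827.
10. L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. arXiv:2411.02835.
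11. Y. Wu, X. Ding, J. Zhang, W. Lan and C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
12. E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48 (2020).
13. A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. *IEEE Trans. Inform. Theory* 70 (2024).
14. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).
15. W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.
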